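# Truncated Descent HS Conjugate Gradient Methods with Armijo Line Search Have a Logarithmic Worst-Case Rate on Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient methods of Hager and Zhang, of Dai and Kou, and of Chen, Zhang, Ye and Chen produce sufficient descent directions whatever line search is used. We show that their worst-case cost nevertheless depends on the line search by an exponential factor. Let $f$ have an $L$-Lipschitz gradient with $L\ge1$, curvature at least $-\nu$ with $0<\nu\le L$, and an initial level set of diameter at most $D$. With truncation, the standard Armijo search and no optional restarts, the worst-case number of iterations needed to reach gradient norm $\epsilon$ is $\exp(\Theta(D\sqrt{L\nu}/\epsilon))$ as $\epsilon\to0$. Thus the exact worst-case order of the smallest gradient norm after $k$ iterations is $D\sqrt{L\nu}/\ln k$. The lower bound holds in two variables and for every deterministic choice of the correction coefficient $\lambda_k\ge1/4$ computed from data at the iterates. For each such choice there is also a single function on which $\|g_k\|\ge(\ln k)^{-1-o(1)}$. With the Wolfe search, or with a restart whenever the curvature condition fails, the three methods need only $O(\epsilon^{-3})$ iterations under the Dai–Kou truncation.

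**Keywords:** HS method, Armijo line search, nonconvex optimization, worst-case complexity

**AMS subject classification:** 90C26, 90C30, 65K05, 65Y20

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

in which $f$ has a Lipschitz continuous gradient $g$ but need not be convex. A conjugate gradient method for (1.1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.2}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes–Stiefel (HS) parameter [12] may give an ascent direction after an inexact line search. The usual remedy is a correction of Dai–Liao type [6],

$$\beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\lambda_k\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}. \tag{1.3}$$

Hager and Zhang [10] take $\lambda_k=2$, and the choice recommended by Dai and Kou [5] is $\lambda_k=1$. Further members of the family appear in [1, 11].

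Chen, Zhang, Ye and Chen [4] look for the two-term direction nearest to the Perry direction of [17]. Their formula is (1.3) with $\lambda_k=2+\cos^2\angle(s_k,y_k)$. Solving their least-distance problem directly gives $\lambda_k=2-\cos^2\angle(s_k,y_k)$, and our results cover both signs.

Without a safeguard, such methods can cycle on nonconvex functions [8, 16]. For this reason [4, 5] use the truncation

$$\beta_k^+=\max\Big\{\beta_k,\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\Big\},\qquad 0\le\eta<1. \tag{1.4}$$

The attraction of (1.3) is that descent no longer depends on the line search. It is natural to ask whether plain Armijo backtracking, which needs no trial gradients, is then enough.

In [4] the Armijo search is analyzed for uniformly convex functions only. The nonconvex theorems of [4, 5, 10] use the Wolfe curvature condition, follow Gilbert and Nocedal [9], and give no rate. Zhang and Zhou [18] obtain convergence with the Armijo search after changing the method by a cautious update. Nonconvex complexity bounds are available for methods with restart tests [3, 14]. For convex problems see [7, 13]. We know of no published complexity estimate for (1.2)–(1.4) with the Armijo search on nonconvex functions.

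We determine this complexity up to a constant factor in the exponent. Suppose that $g$ is $L$-Lipschitz with $L\ge1$, that $f+\frac\nu2\|\cdot\|^2$ is convex with $0<\nu\le L$, and that the initial level set has diameter at most $D$. Let $N_\epsilon$ be the first $k$ with $\|g_k\|\le\epsilon$. For each of the four choices of $\lambda_k$ above, with the Armijo search and no optional restarts, we prove

$$\exp\Big(c\,\frac{D\sqrt{L\nu}}{\epsilon}\Big)\ \le\ \sup_{f,\,x_0}N_\epsilon\ \le\ \exp\Big(C\,\frac{D\sqrt{L\nu}}{\epsilon}\Big) \tag{1.5}$$

for all sufficiently small $\epsilon$. The constants $c,C>0$ depend only on the parameters of the method.

Steepest descent with the same line search needs $O(\epsilon^{-2})$ iterations. For $\nu=0$ our upper bound is polynomial too. Thus any fixed amount of negative curvature changes the worst-case cost from polynomial to exponential.

Tuning $\lambda_k$ does not help, since the lower bound holds for every deterministic rule with $\lambda_k\ge1/4$ that uses data at the iterates. Testing the curvature condition does help. Enforcing it, or restarting when it fails, gives an $O(\epsilon^{-3})$ bound.

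Section 2 estimates how the slope and the direction change in one iteration. Section 3 proves the upper bounds. Section 4 constructs the examples and completes the proof of (1.5). Section 5 concludes.

## 2. The descent modified HS methods

In Sections 2 and 3 we assume

$$\tfrac14<\lambda_-\le\lambda_k\le\lambda_+,\qquad\lambda_+\ge1.$$

The *truncated method* is (1.2) with the parameter (1.4). If $d_k^Ty_k=0$, it restarts, that is, it sets $d_{k+1}=-g_{k+1}$. The upper bounds also allow optional restarts at any other iterations. Put

$$b=\min\{1-1/(4\lambda_-),\,1-\eta\}\in(0,1).$$

The first lemma is known [5, 11].

**Lemma 2.1.** *The truncated method satisfies $g_k^Td_k\le-b\|g_k\|^2$ for all $k$.*

*Proof.* This is clear for $k=0$ and after a restart. If the truncation is active, it follows from the Cauchy–Schwarz inequality. Otherwise let $G=\|g_{k+1}\|$ and $X=\|y_k\|\,|g_{k+1}^Td_k|/|d_k^Ty_k|$. Then

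$$g_{k+1}^Td_{k+1}\le-G^2+GX-\lambda_kX^2\le-\Big(1-\frac1{4\lambda_k}\Big)G^2.\qquad\square$$

We work with the unit direction and the slope along it,

$$u_k=\frac{d_k}{\|d_k\|},\qquad h_k=-g_k^Tu_k>0.$$

The Wolfe curvature condition, with a constant $\sigma\in(0,1)$, is

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.1}$$

The next lemma holds for arbitrary stepsizes. Set $K=3\sqrt{\lambda_+}$ and $K_1=7K/\sqrt b$.

**Lemma 2.2.** *Suppose that $\|g_{k+1}\|>\epsilon$ and $h_{k+1}\le b\epsilon/8$, and let $r_k=\|y_k\|/\epsilon$. Then $d_{k+1}$ is not a restart direction, and*

$$h_k\le(1+K_1^2r_k^2)\,h_{k+1}, \tag{2.2}$$

$$\|u_{k+1}-u_k\|\le\frac4{b\epsilon}\,(h_{k+1}-h_k+4Kr_kh_k). \tag{2.3}$$

*If (2.1) also holds, then*

$$h_{k+1}\ge2h_k\qquad\text{or}\qquad r_k\ge\frac{(1-\sigma)b}{2K}. \tag{2.4}$$

*Proof.* Abbreviate $h=h_k$, $h'=h_{k+1}$, $r=r_k$ and $G=\|g_{k+1}\|$. Put

$$a=g_{k+1}^Tu_k,\qquad w=y_k^Tu_k=a+h,\qquad p=\frac{G^2}{\|d_{k+1}\|},$$

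and write $d_{k+1}=-g_{k+1}+Bu_k$.

Lemma 2.1 gives $p\le h'/b\le G/8$. Hence $\|d_{k+1}\|\ge8G$ and $|B|\ge7G$. We always have $B\ge-G$, and $|B|\le G$ after a restart or an active truncation. Therefore $B\ge7G$ and

$$B=\frac{g_{k+1}^Ty_k}{w}-\lambda_k\frac{\|y_k\|^2a}{w^2}.$$

Let $\theta=B/\|d_{k+1}\|$. Then $|\theta-1|\le p/G\le1/8$, and

$$h'=p-\theta a,\qquad\|u_{k+1}-u_k\|\le2p/G. \tag{2.5}$$

The first relation gives $|a|\le G/7$ and $-a\le8h'/7$. It follows that

$$h'\ge p-a-\frac{p|a|}G\ge\frac67p+h-w. \tag{2.6}$$

If $w>0$, then $-a<h$. Since $B\ge7G^2/(8p)$, the formula for $B$ yields

$$\frac78\le\frac{rp}w+\frac{\lambda_+r^2hp}{w^2}.$$

One of the two terms is at least $7/16$, so

$$w\le Kr\max\{p,\sqrt{hp}\}. \tag{2.7}$$

This inequality is trivial if $w\le0$.

*Case 1: $4Kr\le1$.* By (2.7), $w\le p/4+K^2r^2h$. Then (2.6) gives

$$h'\ge h+\frac p2-K^2r^2h.$$

Hence $h\le(1+2K^2r^2)h'$, which implies (2.2). It also follows that

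$$p\le\frac2b(h'-h+4Krh). \tag{2.8}$$

*Case 2: $4Kr>1$.* Now (2.8) follows from $p\le h'/b$. If $h\le p$, then $h\le h'/b$. If $h>p$, then (2.7) gives

$$h=w-a\le\frac h2+\frac{K^2r^2p}2+\frac87h'.$$

In either event $h\le(3+K^2r^2)h'/b\le K_1^2r^2h'$, which implies (2.2).

In both cases, (2.3) follows from (2.5) and (2.8).

Finally, (2.1) means $w\ge(1-\sigma)h$. If $h'<2h$, then $p\le2h/b$, and (2.7) gives $(1-\sigma)h\le2Krh/b$. This proves (2.4). $\square$

## 3. Convergence analysis

Let $\delta,\rho\in(0,1)$. The standard Armijo search takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{3.1}$$

The Wolfe search takes any $\alpha_k>0$ satisfying (3.1) and (2.1), where $\delta<\sigma$.

**Assumption 3.1.**

(1) The level set $\Theta=\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.

(2) The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$, where $L\ge1$.

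(3) The function $f+\frac\nu2\|\cdot\|^2$ is convex, where $0\le\nu\le L$.

Part (3) always holds with $\nu=L$. We write

$$\Delta=f(x_0)-\min f\le\frac{LD^2}2,\qquad R=\frac{LD}\epsilon,\qquad A=\frac{D\sqrt{L\nu}}\epsilon.$$

In this section, $c$ and $C$ denote positive constants that depend only on $\lambda_\pm,\eta,\delta,\rho,\sigma$. They may change from line to line.

Both searches give

$$\|s_k\|\ge c_1h_k/L$$

for a constant $c_1>0$. For the Wolfe search, (2.1) gives $c_1=1-\sigma$. For the Armijo search we may take $c_1=\min\{b,2\rho(1-\delta)\}$. Indeed, a unit step has length $\|d_k\|\ge bh_k$, and every trial step of length at most $2(1-\delta)h_k/L$ satisfies (3.1).

With $e_k=h_k\|s_k\|$, we therefore have

$$e_k\ge\frac{c_1h_k^2}L,\qquad\sum_ke_k\le\frac\Delta\delta. \tag{3.2}$$

Fix $\epsilon>0$, and set

$$c_2=\min\Big\{\frac{c_1b^2}{256},\frac b{64K}\Big\},\qquad E=\frac{c_2\epsilon^2}L.$$

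Call an interval of indices $[i,j]$ *quiet* if $j<N_\epsilon$ and $\sum_{k=i}^je_k\le E$. At this point $N_\epsilon=\infty$ is allowed.

Gilbert and Nocedal [9] observed that slowly turning directions limit the distance traveled in a bounded level set. The next lemma uses this idea. Its new ingredient is the telescoping bound (2.3), which controls the sum of the turning angles rather than the sum of their squares.

**Lemma 3.1.** *Let Assumption 3.1 hold, and run the truncated method with either search. Put $\varphi_k=\ln(1+K_1^2r_k^2)$. On every quiet interval $[i,j]$,*

$$h_k\le\frac{b\epsilon}{16},\qquad\sum_{k=i}^j\|s_k\|\le2D,\qquad\sum_{k=i}^j\varphi_k\le C(1+A). \tag{3.3}$$

*Proof.* The first bound follows from (3.2). Hence Lemma 2.2 applies for $i\le k<j$. Since $r_kh_k\le Le_k/\epsilon$, summing (2.3) gives

$$\|u_k-u_i\|\le\frac4{b\epsilon}\Big(h_k+\frac{4KLE}\epsilon\Big)\le\frac12,\qquad i\le k\le j.$$

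Thus $u_i^Tu_k\ge1/2$, and

$$\sum_{k=i}^j\|s_k\|\le2u_i^T(x_{j+1}-x_i)\le2D.$$

The function $F=f+\frac\nu2\|\cdot\|^2$ is convex and has a $2L$-Lipschitz gradient. By [15, Theorem 2.1.5],

$$\|\nabla F(x_{k+1})-\nabla F(x_k)\|^2\le4L\big(F(x_{k+1})-F(x_k)-\nabla F(x_k)^Ts_k\big).$$

Since $f(x_{k+1})\le f(x_k)$, this gives $\|y_k+\nu s_k\|^2\le4Le_k+2L\nu\|s_k\|^2$. Consequently

$$\|y_k\|^2\le8Le_k+6L\nu\|s_k\|^2.$$

Using $\ln(1+x+y^2)\le x+y$ for $x,y\ge0$, we obtain

$$\varphi_k\le\frac{8K_1^2Le_k}{\epsilon^2}+\frac{K_1\sqrt{6L\nu}\,\|s_k\|}\epsilon.$$

Summation proves the last bound. $\square$

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, every $j<N_\epsilon$ satisfies*

$$h_j\ge c\,\epsilon\,(1+R)^{-3}\exp(-CA). \tag{3.4}$$

*Proof.* If $e_j>E$, then $h_j\ge E/D=c_2\epsilon/R$.

Otherwise, let $[i,j]$ be the longest quiet interval ending at $j$. Since $h_0=\|g_0\|>\epsilon$, we have $i\ge1$. Then

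$$\sum_{k=i-1}^je_k>E,\qquad\sum_{k=i-1}^j\|s_k\|\le3D.$$

So $h_k\ge E/(3D)$ for some $k\in[i-1,j]$. Inequality (2.2) applies at each index from $i-1$ to $j-1$, and $r_{i-1}\le R$. Therefore

$$\frac E{3D}\le(1+K_1^2R^2)\exp\Big(\sum_{k=i}^j\varphi_k\Big)h_j.$$

Now apply (3.3). $\square$

### 3.1 Complexity with the Armijo line search

**Theorem 3.1.** *Under Assumption 3.1, the truncated method with the standard Armijo search satisfies*

$$N_\epsilon\le C\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{LD}\epsilon\Big)^6\exp\Big(C\frac{D\sqrt{L\nu}}\epsilon\Big). \tag{3.5}$$

*In particular, either it reaches a stationary point or $\liminf_k\|g_k\|=0$.*

*Proof.* By (3.2), $\sum_{k<N_\epsilon}h_k^2\le L\Delta/(c_1\delta)$. Insert (3.4). $\square$

**Remark 3.1.** Hager and Zhang [10] truncate at $-1/(\|d_k\|\min\{\bar\eta,\|g_k\|\})$, where $\bar\eta>0$. For this truncation, (3.5) holds with an extra factor $\chi^{-4}$, where $\chi=\min\{1,\bar\eta\epsilon,\epsilon^2\}$.

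To see this, note that an active truncation value lies between $\beta_k$ and $0$, so Lemma 2.1 remains valid. For $k+1<N_\epsilon$, the coefficient $B$ in Lemma 2.2 is at least $-\epsilon/\chi$. If $h_{k+1}\le\chi b\epsilon/8$, then $|B|\ge7G/\chi$, so $B$ is again positive and untruncated. The proofs now apply with $E$ replaced by $\chi^2E$.

### 3.2 Complexity with a curvature test

Only polynomially many of the iterations counted in Theorem 3.1 can satisfy (2.1).

**Theorem 3.2.** *Let Assumption 3.1 hold, and run the truncated method with either search. The number of indices $k<N_\epsilon$ satisfying (2.1) is at most*

$$C\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big(1+\frac{D\sqrt{L\nu}}\epsilon+\ln\Big(1+\frac{LD}\epsilon\Big)\Big). \tag{3.6}$$

*The same expression bounds $N_\epsilon$ if the Wolfe search is used, or if the Armijo search is used and $d_{k+1}=-g_{k+1}$ whenever (2.1) fails.*

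*Proof.* Split the indices $k<N_\epsilon$ into consecutive blocks, closing a block as soon as its sum of $e_k$ exceeds $E$. There are at most $1+\Delta/(\delta E)$ blocks. Removing the last index of a block leaves a quiet interval $[i,j]$ or the empty set.

For $i\le k<j$, the number

$$\ln(h_{k+1}/h_k)+2\varphi_k$$

is at least $\varphi_k\ge0$ by (2.2). By (2.4), it is at least a constant $c>0$ whenever (2.1) holds. By (3.3) and (3.4), the sum of these numbers is at most $C(1+A+\ln(1+R))$. Each block contains at most two further indices. This proves (3.6).

With the Wolfe search, every index satisfies (2.1). With the restart rule, every index $i\le k<j$ satisfies it, because Lemma 2.2 excludes a restart there. This proves the last assertion. $\square$

The restart rule needs no additional function or gradient evaluation. It is similar in spirit to the cautious update of [18].

## 4. Worst-case examples

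In this section the line search is the standard Armijo search, and there are no optional restarts. A rule for $\lambda_k$ is *admissible* if $\lambda_k\ge1/4$ and $\lambda_k$ is a deterministic function of $(x_j,f(x_j),g_j)_{j\le k+1}$. No continuity or upper bound is required.

**Proposition 4.1.** *Fix $L\ge1$, $0<\nu\le L$, $\delta,\rho\in(0,1)$ and an admissible rule. Let $P_0,P_1,\dots$ be positive integers with*

$$Q=\sum_{i\ge0}2^{-i}\ln(2P_i)<\infty.$$

*There are a function $f:\mathbb R^2\to\mathbb R$ and a point $x_0$ that satisfy Assumption 3.1 with*

$$D=C_1+\frac{C_2Q}{\delta\rho\sqrt{L\nu}},$$

*such that the method (1.2)–(1.3) has*

$$\|g_k\|\ge2^{-i}\qquad\text{whenever }k\le2P_i. \tag{4.1}$$

*Here $C_1$ depends only on $L,\nu,\delta,\rho$, and $C_2$ is absolute. Moreover, $d_k^Ty_k>0$, $\beta_k>0$ and $g_{k+1}^Td_k<0$ for all $k$. Thus neither (1.4) nor the Hager–Zhang truncation changes the run.*

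The iterates will travel along the wall of a valley, almost parallel to a level curve. Long steps reduce the slope along the search direction geometrically. Once that slope is exponentially small, tiny ripples in $f$ force exponentially many short steps.

As in [2, 16], we first prescribe the data at the iterates and then interpolate them. We must also ensure that every longer Armijo trial is rejected, even if it lands next to a later iterate. The proof occupies Sections 4.1–4.4.

### 4.1 Choice of scales

Let $c_*\in(0,1)$ be a small absolute constant, to be fixed in Section 4.3. Put

$$M=c_*L,\qquad\mu=c_*\nu,\qquad\ell=(M\mu)^{-1/2},\qquad c_0=10^{-4}\delta,\qquad C_0=\frac3{\delta(1-\rho)\mu}.$$

Step $k$ is assigned a scale $\Gamma_k$, two numbers $q_k,z_k\in(0,1]$ and, for $k\ge1$, a nominal length $\bar\tau_k$. We also prescribe the second component $\gamma_k$ of $g_k$. Write

$$\hat H_k=5\prod_{j<k}(1-7z_j/8).$$

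**Initial steps.** Choose $z_*\in(0,c_0]$ so small that

$$\tau_*:=\ell+3C_0/z_*\le1/(160z_*^2).$$

Let $q_0=\min\{1,4/\ell^2\}$. Choose $z_0>0$ with

$$z_0\le\min\{c_0q_0^2,\mu\},\qquad\tau_*\le q_0^2/(160z_0^2).$$

Set $\Gamma_0=1$, $\gamma_0=2-q_0$ and $\gamma_1=2$.

For $1\le k<k_1$, take $\Gamma_k=q_k=1$, $z_k=z_*$ and $\bar\tau_k=\tau_*$, and let $\gamma_k$ alternate between $2$ and $1$. Here $k_1\ge3$ is an odd integer so large that

$$\hat H_{k_1}\le H_*:=\min\{5,\ (c_0\ell/C_0)^2,\ 1/\ell\}.$$

Then $\gamma_{k_1}=2$. All these choices depend only on $L,\nu,\delta,\rho$.

**Stage $i=0,1,2,\dots$** Put $\Gamma_k=\Gamma=2^{-i}$ and $n_i=\lceil6c_0^{-1}\ln(2P_i)\rceil$. The stage consists of long steps followed by short steps:

| | Number of steps | $q_k$ | $z_k$ | $\bar\tau_k$ | $\gamma_k$ alternates between |
|---|---|---|---|---|---|
| Long | $2n_i+1$ | $1$ | $c_0$ | $\ell\Gamma$ | $2\Gamma$ and $\Gamma$ |
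| Short | $2P_i$ | $P_i^{-2}$ | $c_0P_i^{-4}$ | $\ell\Gamma/P_i$ | $\Gamma$ and $\Gamma(1+P_i^{-2})$ |

The stage starts with $\gamma_k=2\Gamma$ and ends with the value $\Gamma$, as the next stage requires.

For all $k\ge0$ we have

$$\gamma_k,\gamma_{k+1}\in[\Gamma_k,2\Gamma_k],\qquad|\gamma_{k+1}-\gamma_k|=q_k\Gamma_k,\qquad z_k\le c_0q_k^2,\qquad\hat H_k\le5\Gamma_k^2. \tag{4.2}$$

For all $k\ge1$ we have

$$\max\Big\{\ell\Gamma_k\sqrt{q_k},\ \frac{C_0\hat H_k^{1/2}}{z_k}\Big\}\le\bar\tau_k\le\frac{q_{k-1}^2\Gamma_{k-1}^2}{32z_{k-1}^2\hat H_{k-1}}. \tag{4.3}$$

For the initial steps, these statements hold by construction. The long steps of stage $i$ multiply $\hat H$ by at most $\exp(-7c_0n_i/4)\le P_i^{-10}/4$. By induction, $\hat H_k\le H_*\Gamma_k^2$ in every stage, and $\hat H_k\le H_*\Gamma_k^2P_i^{-10}$ on its short steps. This gives the last inequality in (4.2) and the left inequality in (4.3).

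If step $k-1$ belongs to a stage, the right side of (4.3) is at least $1/H_*\ge\ell\ge\bar\tau_k$. For $k=k_1$ it is at least $\tau_*\ge\ell$.

Finally,

$$\sum_{k\ge1}\bar\tau_k\le k_1\tau_*+\ell\sum_{i\ge0}2^{-i}(2n_i+3)\le k_1\tau_*+\frac{13\ell Q}{c_0}. \tag{4.4}$$

### 4.2 The iterates

Use coordinates $x=(\xi,\zeta)$, and write

$$d_k=\kappa_kv_k,\qquad v_k=(1,m_k),\qquad H_k=-g_k^Tv_k,\qquad w_k=z_kH_k.$$

Start from $x_0=0$, $f_0=0$ and $g_0=\gamma_0(-2,1)$. Then $m_0=-1/2$, $2\le\kappa_0\le4$ and $0<H_0\le5$.

Set $\tau_0=\kappa_0$. For $k\ge1$, let $\tau_k$ be the member of $\{\kappa_k\rho^j:j\ge0\}$ in $[\bar\tau_k,\bar\tau_k/\rho)$. Put $\delta_0=1$ and $\delta_k=\delta$ for $k\ge1$. Define

$$x_{k+1}=x_k+\tau_kv_k,\qquad f_{k+1}=f_k-\delta_kH_k\tau_k,$$

$$g_{k+1}=\big(-H_k+w_k-\gamma_{k+1}m_k,\ \gamma_{k+1}\big).$$

The admissible rule now supplies $\lambda_k$, and (1.2)–(1.3) supply $d_{k+1}$.

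**Lemma 4.1.** *The construction is well defined. For every $k$ we have $0<H_k\le\hat H_k$, $|m_k|\le1$, $\beta_k>0$ and*

$$|m_{k+1}-m_k|\le\frac{\delta w_k}{25\Gamma_k},\qquad\frac78w_k\le H_k-H_{k+1}\le\frac98w_k. \tag{4.5}$$

*Proof.* Suppose the construction has reached index $k$, with $0<H_k\le\hat H_k$, $|m_k|\le1$ and $\kappa_k>0$. We have

$$y_k^Tv_k=w_k>0,\qquad g_{k+1}^Tv_k=-(H_k-w_k)<0.$$

By (4.2), $\|g_{k+1}\|\le8\Gamma_k$ and $Y:=\|y_k\|\ge q_k\Gamma_k$. Formula (1.3) gives $\beta_kd_k=Bv_k$, where

$$B=\frac{g_{k+1}^Ty_k}{w_k}+\lambda_k\frac{Y^2(H_k-w_k)}{w_k^2}\ge\frac Y{w_k}\Big(\frac Y{8z_k}-8\Gamma_k\Big)\ge\frac{q_k^2\Gamma_k^2}{16z_kw_k}.$$

The last step uses $z_k\le q_k/128$. In particular, $B\ge\Gamma_k^2/(16c_0w_k)\ge16\Gamma_k$. Hence $\beta_k>0$, and (4.3) gives

$$\kappa_{k+1}\ge B-8\Gamma_k\ge B/2\ge\bar\tau_{k+1}.$$

So $\tau_{k+1}$ exists. From $d_{k+1}=Bv_k-g_{k+1}$ we also obtain

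$$|m_{k+1}-m_k|=\frac{|g_{k+1}^T(m_k,-1)|}{\kappa_{k+1}}\le\frac{256\sqrt2\,c_0w_k}{\Gamma_k}\le\frac{\delta w_k}{25\Gamma_k}.$$

The identity

$$H_{k+1}=H_k-w_k-\gamma_{k+1}(m_{k+1}-m_k)$$

now gives the second part of (4.5), and therefore $0<H_{k+1}\le\hat H_{k+1}$.

Finally, $1/\Gamma_j\le\sqrt{5/H_j}$, so

$$\sum_{j\le k}|m_{j+1}-m_j|\le\frac{8\sqrt5}{175}\sum_{j\le k}\frac{H_j-H_{j+1}}{\sqrt{H_j}}\le\frac{16\sqrt{5H_0}}{175}<\frac12.$$

Thus $|m_{k+1}|\le1$. $\square$

It follows that $H_k\to0$ and that $m_k$ has a limit $m_\infty$. By (4.4), the abscissas $\xi_k$ increase to a limit

$$\xi_\infty\le4+\frac1\rho\Big(k_1\tau_*+\frac{13\ell Q}{c_0}\Big). \tag{4.6}$$

Since $\|g_k\|\ge\gamma_k\ge\Gamma_k$, the prescribed gradients satisfy (4.1).

### 4.3 The objective function

In this subsection $C$ denotes absolute constants. Fix a smooth function $\psi$ with compact support in $(-1,1)$, such that $\psi(t)=t$ near $0$ and $|\psi|\le1/6$. Fix also a smooth nondecreasing function $S:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

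**Three functions of $\xi$.** Let $\Phi^0$ and $Z^0$ be the piecewise linear interpolants of $(\xi_k,f_k)$ and $(\xi_k,\zeta_k)$. Extend them to $\xi<0$ with slopes $-H_0$ and $m_0$. Extend them continuously to $\xi\ge\xi_\infty$ with slopes $0$ and $m_\infty$.

Put $\omega_0=2$ and $\omega_k=3\sqrt{H_k}/\mu$ for $k\ge1$. By (4.3),

$$\omega_k\le\delta(1-\rho)z_k\tau_k,\qquad k\ge1. \tag{4.7}$$

In particular, $\omega_k\le\tau_k$ for all $k\ge0$. On $[\xi_k,\xi_{k+1}]$ define

$$\Phi=\Phi^0-(1-\delta_k)H_k\,\omega_k\psi\Big(\frac{\xi-\xi_k}{\omega_k}\Big)+(\delta_kH_k-H_{k+1})\,\omega_k\psi\Big(\frac{\xi-\xi_{k+1}}{\omega_k}\Big),$$

$$Z=Z^0+(m_{k+1}-m_k)\,\omega_k\psi\Big(\frac{\xi-\xi_{k+1}}{\omega_k}\Big),\qquad\gamma=\gamma_k+(\gamma_{k+1}-\gamma_k)S\Big(\frac{\xi-\xi_k}{\tau_k}\Big).$$

Outside $[0,\xi_\infty)$ set $\Phi=\Phi^0$ and $Z=Z^0$. Set $\gamma=\gamma_0$ to the left of this interval and $\gamma=0$ to its right.

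Near each $\xi_k$, the three functions are affine, with

$$\Phi(\xi_k)=f_k,\quad\Phi'(\xi_k)=-H_k,\quad Z(\xi_k)=\zeta_k,\quad Z'(\xi_k)=m_k,\quad\gamma(\xi_k)=\gamma_k. \tag{4.8}$$

Hence they are smooth away from $\xi_\infty$. There they satisfy

$$|\Phi''|+|Z''|\le C\mu,\qquad|Z'|\le C,\qquad(\gamma')^2+\gamma|\gamma''|\le CM\mu. \tag{4.9}$$

For $k\ge1$, the first two bounds follow from (4.5), the definition of $\omega_k$ and $H_k\le5\Gamma_k^2$. For $k=0$, use (4.5), $\delta_0=1$ and $z_0\le\mu$. The last bound follows from $\tau_k\ge\ell\Gamma_k\sqrt{q_k}$, which holds for all $k\ge0$.

**The cross-section of the valley.** Let $T=1+\max|\psi''|$. Choose a smooth even function $W$ with $W(0)=0$ and $0\le W''\le TM$, such that $W''=TM$ on $[-2/M,2/M]$ and $W''=0$ outside $[-3/M,3/M]$. Define

$$V(\gamma,v)=W(v)+\frac{\gamma^2}M\psi\Big(\frac{Mv}\gamma\Big)\quad(0<\gamma\le2),\qquad V(0,v)=W(v).$$

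With $t=Mv/\gamma$, its derivatives are

$$V_v=W'+\gamma\psi',\qquad V_{vv}=W''+M\psi'',\qquad V_{\gamma v}=\psi'-t\psi'',$$

$$V_\gamma=\frac\gamma M(2\psi-t\psi'),\qquad V_{\gamma\gamma}=\frac{2\psi-2t\psi'+t^2\psi''}M.$$

Thus $0\le V_{vv}\le CM$ everywhere, and $V_{vv}\ge M$ wherever $V_{\gamma v}\ne0$. Also $|V_v|,|V_{\gamma v}|\le C$, $|V_\gamma|\le C\gamma/M$ and $|V_{\gamma\gamma}|\le C/M$. Since $V(\gamma,0)=0$ and $V_v(\gamma,0)=\gamma$, convexity in $v$ gives

$$V(\gamma,v)\ge\gamma v. \tag{4.10}$$

Now set

$$\tilde f(\xi,\zeta)=\Phi(\xi)+V\big(\gamma(\xi),\zeta-Z(\xi)\big).$$

By (4.8), $\tilde f(x_k)=f_k$ and $\nabla\tilde f(x_k)=(-H_k-\gamma_km_k,\gamma_k)=g_k$.

**Curvature bounds.** Let $p=(p_1,p_2)$ be a unit vector, and put $\bar p=p_2-Z'p_1$. For $\xi<\xi_\infty$,

$$p^T\nabla^2\tilde f\,p=V_{vv}\bar p^2+2V_{\gamma v}\gamma'p_1\bar p+\big(\Phi''+V_{\gamma\gamma}(\gamma')^2+V_\gamma\gamma''-V_vZ''\big)p_1^2.$$

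By (4.9), the last term has absolute value at most $C\mu$. Completing the square shows that the sum of the first two terms is at least $-V_{\gamma v}^2(\gamma')^2/M\ge-C\mu$. That sum is at most $CM$, because $\mu\le M$. Hence

$$-C\mu I\preceq\nabla^2\tilde f\preceq CMI.$$

The same bounds are clear for $\xi>\xi_\infty$.

As $\xi\uparrow\xi_\infty$, we have $\Phi'\to0$ and $Z'\to m_\infty$. The term of $V$ containing $\psi$ contributes $O(\gamma^2)$ to $\tilde f$ and $O(\gamma)$ to its gradient. So $\tilde f$ is continuously differentiable across the line $\xi=\xi_\infty$.

Choose $c_*$ so that $CM\le L/2$ and $C\mu\le\nu/20$ in the Hessian bound. Then $\nabla\tilde f$ is $L/2$-Lipschitz, and $\tilde f+\frac\nu{40}\|\cdot\|^2$ is convex on $\mathbb R^2$.

**Bounding the level set.** Let $R_0=2\xi_\infty+70$, and define

$$f(x)=\tilde f(x)+\frac L4(\|x\|-R_0)_+^2.$$

The added term is convex and nonnegative, has an $L/2$-Lipschitz gradient, and vanishes near every $x_k$. Thus $f$ interpolates the data and satisfies parts (2) and (3) of Assumption 3.1.

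For $\|x\|\ge2R_0$, using $\|g_0\|\le5$ and $L\ge1$, we have

$$f(x)\ge-5\|x\|-\frac L{40}\|x\|^2+\frac L{16}\|x\|^2>0=f(x_0).$$

So the level set has diameter at most $4R_0$. By (4.6), this is at most the value of $D$ in Proposition 4.1, for suitable $C_1$ and $C_2$.

### 4.4 Verification of the line search

The step from $x_k$ to $x_{k+1}$ satisfies (3.1), since $\delta_k\ge\delta$. For $k=0$ it is the unit step. It remains to show that, for $k\ge1$, every longer trial is rejected.

Such a trial point is $x=x_k+(\xi-\xi_k)v_k$ with $\xi-\xi_k\ge\tau_k/\rho$. Let $\zeta$ be its second coordinate, and put

$$J=\sum_{j\ge k}w_j(\xi-\xi_{j+1})_+\ge(1-\rho)z_kH_k\tau_k.$$

Summing the slope changes of $\Phi^0$ and using (4.5), we get

$$\Phi^0(\xi)-f_k+\delta H_k(\xi-\xi_k)=\delta\sum_{j\ge k}(H_j-H_{j+1})(\xi-\xi_{j+1})_+\ge\frac{7\delta}8J.$$

We have $0\le\gamma(\xi)\le2\Gamma_j$ whenever $\xi\ge\xi_j$. Summing the slope changes of $Z^0$ therefore gives

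$$\gamma(\xi)|\zeta-Z^0(\xi)|\le\sum_{j\ge k}2\Gamma_j|m_{j+1}-m_j|(\xi-\xi_{j+1})_+\le\frac\delta8J.$$

If $\xi\in[\xi_j,\xi_{j+1}]$ with $j\ge k+1$, the smoothing corrections satisfy

$$|\Phi-\Phi^0|+\gamma|Z-Z^0|\le\Big(\frac13+\frac1{48}\Big)H_j\omega_j\le\frac12H_k\omega_k.$$

They vanish for $\xi\ge\xi_\infty$. Combining these three estimates with (4.10) and (4.7) yields

$$f(x)-f_k-\delta g_k^T(x-x_k)\ge\frac{3\delta}4J-\frac12H_k\omega_k\ge\frac14H_k\omega_k>0.$$

The trial is rejected. By induction, the method applied to $f$ generates exactly the prescribed iterates. This completes the proof of Proposition 4.1. $\square$

### 4.5 The sharp rate

**Theorem 4.1.** *Fix $L\ge1$, $0<\nu\le L$, $D>0$ and an admissible rule. Use the standard Armijo search and no optional restarts. For all sufficiently small $\epsilon$, there is a problem in two variables that satisfies Assumption 3.1 and has*

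$$N_\epsilon\ge\exp\Big(c\,\delta\rho\,\frac{D\sqrt{L\nu}}\epsilon\Big),$$

*where $c>0$ is absolute. This holds with the truncation (1.4), with the Hager–Zhang truncation, and without truncation.*

*If, in addition, $1/4<\lambda_-\le\lambda_k\le\lambda_+$ and either truncation is used, then (1.5) holds, with the supremum taken over all problems satisfying Assumption 3.1.*

*Proof.* Replacing $f$ by $x\mapsto4\epsilon^2f(x/(2\epsilon))$ preserves $L$, $\nu$ and the Armijo tests. It multiplies iterates, gradients and the diameter by $2\epsilon$. Expressed in the unscaled variables, the given rule is still admissible.

Apply Proposition 4.1 to that rule with $P_0=P$ and $P_i=1$ for $i\ge1$, so that $Q=\ln(4P)$. After scaling, $\|g_k\|\ge2\epsilon$ for $k\le2P$, and the level set has diameter at most

$$2\epsilon\Big(C_1+\frac{C_2\ln(4P)}{\delta\rho\sqrt{L\nu}}\Big).$$

Take $P=\lfloor\exp(\delta\rho A/(4C_2))\rfloor$. For small $\epsilon$ the diameter is at most $D$, and

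$$N_\epsilon>2P\ge\exp\big(\delta\rho A/(4C_2)\big).$$

The upper bound follows from Theorem 3.1 and Remark 3.1. Their polynomial factors are at most $\exp(A)$ for small $\epsilon$. $\square$

The function in Theorem 4.1 depends on $\epsilon$. Almost the same rate occurs at all iterations on one fixed function.

**Theorem 4.2.** *Fix $L\ge1$, $0<\nu\le L$ and an admissible rule. Use the standard Armijo search and no optional restarts, with either truncation or with none. Let $1\ge a_1\ge a_2\ge\dots>0$ satisfy*

$$\sum_{k\ge1}\frac{a_k}k<\infty.$$

*Then there is a problem in two variables, satisfying Assumption 3.1 for some $D$, on which $\|g_k\|\ge a_k$ for every $k\ge1$.*

*Proof.* The hypothesis implies $a_k\to0$. Let $P_i$ be the number of indices $k$ with $a_k>2^{-i-1}$, or $1$ if there are none. Then

$$\sum_{i\ge0}2^{-i}\ln P_i\le\sum_{i\ge0}2^{-i}\sum_{k:\,a_k>2^{-i-1}}\frac1k\le4\sum_{k\ge1}\frac{a_k}k<\infty.$$

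So Proposition 4.1 applies. If $2^{-i-1}<a_k\le2^{-i}$, then $k\le P_i$, and (4.1) gives $\|g_k\|\ge a_k$. $\square$

For example, one may take $a_k=1/\big(\ln k\,(\ln\ln k)^2\big)$ for large $k$.

## 5. Conclusion

On smooth nonconvex functions with a bounded level set, the truncated descent modified HS methods with Armijo backtracking and no optional restarts reach every gradient tolerance. Their exact worst-case order is $D\sqrt{L\nu}/\ln k$, and no admissible choice of the correction coefficient improves it. The curvature condition is therefore unnecessary for convergence of these methods, but enforcing or testing it reduces their worst-case cost from exponential to polynomial.

The examples are finely tuned and assume exact arithmetic. In particular, their accepted steps after the first satisfy (3.1) with equality. We make no claim about typical numerical performance. The exact constant in the exponent of (1.5) remains undetermined.
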